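# Active Level Set Estimation without Exploration: When Least-Confidence and Straddle Sampling Get Stuck

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian process methods for level set estimation spend their queries near the estimated boundary. They are believed to miss distant components unless exploration is added. We determine when this belief is correct for the standard kernels.

For the squared exponential kernel in dimension $d\ge2$, it is false. Least-confidence sampling, with ties broken by variance and no exploration term, almost surely recovers the whole level set at the optimal rate $T^{-1/2}$ up to logarithms. The Straddle heuristic finds either all of the boundary or none of it. The reason is a rigidity theorem: the complex extension of the boundary is almost surely connected, and no nonzero function in the kernel's Hilbert space vanishes on any piece of it.

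In dimension one, and for differentiable Matérn kernels in every dimension, both rules are inconsistent. In these cases we find exactly how fast the exploration parameter of the C2LSE algorithm may decay, and the exact error exponent of each polynomial schedule.

## 1. Introduction

In level set estimation (LSE), an expensive function $f$ is queried sequentially to learn where it exceeds a threshold $h$. Examples include mapping the safe designs of a vehicle and locating the defective regions of a material. The target often has several separate components. A method that queries where classification is most doubtful will refine the boundary it already knows, and it has no evident reason to discover the others.

This concern shaped the C2LSE algorithm of Ngo et al. (2024). With posterior mean $\mu$ and standard deviation $\sigma$, the least confident point maximizes $\sigma/|\mu-h|$. Since that rule may get stuck, they put a floor $\epsilon$ under the denominator. They also attribute the weaker results of competing methods to getting stuck, and they note that the convergence of the popular Straddle heuristic is not understood.

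**Related Works**

Bryan et al. (2005) introduced Straddle and compared it empirically with least-confidence sampling. The latter is the U-function of Echard et al. (2011), a standard tool in structural reliability.

Existing guarantees concern rules with an exploration mechanism. Gotovos et al. (2013), Bogunovic et al. (2016) and Shekhar and Javidi (2019) use confidence multipliers that grow with time or budget. Inatsu et al. (2024) draw the Straddle multiplier from an unbounded distribution. Mason et al. (2022) use experimental designs on finite domains. Ngo et al. (2024) and Ishibashi et al. (2025) use a positive margin. The typical error bound has order $\sqrt{\gamma_T/T}$, where $\gamma_T$ is the maximum information gain. Bect et al. (2019) prove consistency for look-ahead strategies that reduce a global measure of uncertainty.

Analytic kernels are known to allow extrapolation into unsampled regions (Vazquez and Bect, 2010), and Yarotsky (2013) used this to make expected improvement fail. Analyticity alone does not settle our question, because a boundary is a hypersurface and many analytic functions vanish on it. Greedy contextual bandits can succeed without exploration (Bastani et al., 2021), but they rely on random contexts, which LSE does not have.

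To our knowledge, it has therefore remained open when these rules get stuck and how large a floor prevents it. For C2LSE with floor $\epsilon_t=\epsilon t^{-a}$, the answer is as follows.

| Kernel | Consistent exactly when | Error exponent when consistent |
|---|---|---|
| Squared exponential, $d\ge2$ | always, even with $\epsilon=0$ | $\frac12$ |
| Squared exponential, $d=1$ | $\epsilon>0$ and $a<\frac12$ | $\frac12$ |
| Matérn, $\nu>1$, any $d$ | $\epsilon>0$ and $a<\frac{\nu}{2\nu+d-1}$ | $\min\left\{\frac{(1+a)\nu}{2\nu+d},\frac{\nu}{2\nu+d-1}\right\}$ |

Our contributions are:

- We prove that, for squared exponential and spectral mixture kernels with $d\ge2$, every piece of the true boundary is a uniqueness set (Theorem 6).
- We deduce an all-or-nothing law for Straddle (Theorem 7) and near-optimal convergence of least-confidence sampling (Theorem 9).
- We prove that both rules fail in the remaining cases, and we find the sharp threshold and error exponent for the floor (Theorems 12 and 13).

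## 2. Background

**Gaussian Process.** Let $S\subset\mathbb R^d$ be a compact box with nonempty interior. The function $f$ is drawn from a centered Gaussian process (GP) on $\mathbb R^d$ with a known kernel
$$k(x,x')=\int e^{i\omega\cdot(x-x')}s(\omega)\,d\omega,\qquad k(x,x)=1 .$$
A query at $x_t\in S$ returns $f(x_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$. The first $t$ observations generate the $\sigma$-algebra $\mathcal F_t$, and $x_t$ is $\mathcal F_{t-1}$-measurable. We write $\mu_t$, $k_t$ and $\sigma_t^2$ for the posterior mean, covariance and variance.

The reproducing kernel Hilbert space $\mathcal H$ consists of the real functions $q(x)=\int e^{i\omega\cdot x}\hat q(\omega)\,d\omega$ with $\|q\|^2=\int|\hat q|^2/s<\infty$. We use the standard formula
$$\sigma_t^2(x)=\sup_{0\ne q\in\mathcal H}\frac{q(x)^2}{\|q\|^2+\sigma^{-2}\sum_{i\le t}q(x_i)^2}\ \ge\ \frac1{1+t/\sigma^2}. \tag{1}$$
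The inequality comes from $q=k(\cdot,x)$.

**Kernels.** We call $k$ *Gaussian-type* if it is a finite sum of terms
$$w\,e^{-(x-x')^\top A(x-x')/2}\cos(\theta\cdot(x-x'))$$
with $w>0$ and $A$ positive definite. This class contains the squared exponential kernel and the spectral mixture kernels of Wilson and Adams (2013). Its members satisfy
$$c\,e^{-C|\omega|^2}\le s(\omega)\le C\,e^{-c|\omega|^2}. \tag{2}$$
A *Matérn* kernel has $s(\omega)\asymp(1+|\omega|^2)^{-\nu-d/2}$. We assume $\nu>1$, so that $f$ is $C^1$.

The letters $c,C$ denote positive constants. In almost sure statements they may depend on the realization, but never on time.

## 3. Method

### 3.1 Problem Statement

After $T$ queries, a point is assigned to the superlevel or sublevel set according to the sign of $\mu_T-h$. We use the loss of Shekhar and Javidi (2019), with ties counted as errors.

**Definition 1.** The error is
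$$\mathcal L_T=\sup\{|f(x)-h| : x\in S,\ (f(x)-h)(\mu_T(x)-h)\le0\},$$
with $\sup\emptyset=0$. A sampling rule is *consistent* if $\mathcal L_T\to0$ almost surely.

### 3.2 Sampling Rules

Let $\Gamma_t=\{x\in S:\mu_t(x)=h\}$ be the estimated boundary. Put $v_t=\max_{\Gamma_t}\sigma_t$, with $v_t=0$ if $\Gamma_t$ is empty. Each rule below may start from any finite initial design.

**C2LSE** with floors $\epsilon_t\ge0$ chooses $x_t$ to maximize
$$a_t(x)=\frac{\sigma_{t-1}(x)}{\max(\epsilon_t,|\mu_{t-1}(x)-h|)} .$$
Ngo et al. use a constant positive floor. If $\epsilon_t=0$, then $a_t=\infty$ on $\Gamma_{t-1}$, and we break the tie by largest variance. **Least-confidence sampling** is the case $\epsilon_t\equiv0$. It never leaves the estimated boundary while one exists.

**Straddle** maximizes $\beta\sigma_{t-1}(x)-|\mu_{t-1}(x)-h|$ for a fixed $\beta>0$.

**Definition 2.** A rule *follows the boundary* if $\sigma_{t-1}(x_t)\ge c\,v_{t-1}$ for all large $t$.

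All these rules do so with $c=1$, as one sees by comparing the score of $x_t$ with the scores on $\Gamma_{t-1}$.

## 4. Theoretical Analysis

### 4.1 Preliminaries

By the next lemma, the posterior has a limit $(\mu_\infty,k_\infty)$, with variance $\sigma_\infty^2$. Two events organize the analysis:
$$\mathsf{Found}=\{\mu_\infty-h\text{ takes both signs on }S\},\qquad 
\mathsf{Near}=\Big\{\sup_t\frac{|\mu_{t-1}(x_t)-h|}{\sigma_{t-1}(x_t)}<\infty\Big\}.$$

**Lemma 3.** *For every rule, the following hold almost surely.*

*(a) $\mu_t\to\mu_\infty$ in $C^1(S)$ and $k_t\to k_\infty$ uniformly. Given $\mathcal F_\infty$, $f$ is a GP on $S$ with mean $\mu_\infty$ and covariance $k_\infty$. Each $k_\infty(\cdot,x)$ is the restriction of an element of $\mathcal H$, and $f=\mu_\infty$ on $\{\sigma_\infty=0\}$.*

*(b) $|f-\mu_t|\le b_t\sigma_t$ on $S$ for all $t$, where $b_t=C\sqrt{\log(t+2)}$.*

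*(c) On $\mathsf{Found}$, $S$ contains a cylinder of parallel segments, with a $(d-1)$-dimensional ball as base, such that for all large $t$ every segment meets $\Gamma_t$.*

*(d) If the rule is consistent, then $\sigma_\infty\equiv0$ and $\mu_\infty=f$.*

*Proof.* (a) Uniform convergence and the conditional law are Proposition 2.9 of Bect et al. (2019). Convergence in $C^1$ is martingale convergence for $\mathbb E[f\mid\mathcal F_t]$ in that separable Banach space. The functions $k_t(\cdot,x)$ lie in the weakly compact unit ball of $\mathcal H$, so their limit does too. For the last claim, condition on $\mathcal F_\infty$ and use a countable dense subset of $\{\sigma_\infty=0\}$.

(b) Given $\mathcal F_t$, the field $(f-\mu_t)/\sigma_t$ is centered Gaussian with unit variance. By (1), its increments have standard deviation at most $C\sqrt{t+1}\,|x-x'|$. Dudley's bound gives an expected supremum of order $\sqrt{\log(t+2)}$. Gaussian concentration and Borel–Cantelli finish the proof.

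(c) Join two interior points at which $\mu_\infty-h$ has opposite signs, and take small perpendicular translates of this segment.

(d) For fixed $x$, consistency makes the sign of $f(x)-h$ measurable with respect to $\mathcal F_\infty$, up to a null set. By (a), this forces $\sigma_\infty(x)=0$. Apply this on a countable dense set. ∎

Let $\gamma_T$ be the maximum over $T$ points of the information gain $\frac12\log\det(I+\sigma^{-2}K)$, where $K$ is their Gram matrix.

**Lemma 4.** *The following hold for every query sequence, with deterministic constants.*

*(a) $\sum_{t\le T}\sigma_{t-1}^2(x_t)\le C\gamma_T$, and $\sigma_{t-1}(x_t)\to0$.*

*(b) For a Gaussian-type kernel, $\gamma_T=O(\log^{d+1}T)$ and $\sum_t\sigma_{t-1}^4(x_t)\le C$.*

*(c) For a Matérn kernel and $T^{-1}\le u\le1$, a set of diameter $O(u^{1/\nu})$ contains at most $u^{-2}T^{o(1)}$ queries $x_t$ with $t\le T$ and $\sigma_{t-1}(x_t)\ge u$.*

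*Proof.* Select any $n$ queries, and let $J$ be their information gain. Discarding the other observations increases variances. Hence the sum of $\sigma_{t-1}^2(x_t)$ over the selected queries is at most $CJ$ (Srinivas et al., 2010, Lemmas 5.3 and 5.4).

Suppose their features $k(\cdot,x_t)$ lie within $\delta$ of an $m$-dimensional subspace. Their Gram matrix then splits into a part of rank at most $m$ and a part of trace at most $n\delta^2$. As in Vakili et al. (2021),
$$2J\le m\log(1+n/\sigma^2)+n\delta^2/\sigma^2 . \tag{3}$$
By compactness, $\gamma_n=o(n)$. If $n$ queries have $\sigma_{t-1}(x_t)\ge u$, then $nu^2\le C\gamma_n$. This proves (a).

Now identify $k(\cdot,x)$ with $e^{-i\omega\cdot x}\in L^2(s)$ and take Taylor polynomials in $x$. Under (2), the remainder at degree $j$ is at most $(C/\sqrt j)^j$ on $S$. Taking $j=\lceil\log T\rceil$ in (3) bounds $\gamma_T$. In particular $nu^2\le Cn^{1/3}$, so $n\le Cu^{-3}$. Summing over dyadic $u$ proves (b).

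For a Matérn kernel and $\nu'<\nu$, we have $\int|\omega|^{2\nu'}s<\infty$. On a cube of side $r$, the remainder at degree $\lfloor\nu'\rfloor$ is therefore at most $Cr^{\nu'}$. With $r=cu^{1/\nu'}$, (3) gives $nu^2\le C\log T+nu^2/2$. The set in (c) is covered by $Cu^{d/\nu-d/\nu'}$ such cubes. Let $\nu'\uparrow\nu$. ∎

We also need a quantitative form of Sard's theorem.

**Lemma 5** (Yomdin, 1983; Donaldson, 1996)**.** *Let $R$ be a real polynomial on $\mathbb R^n$ of degree at most $D$, where $D\ge1$, and let $\eta>0$. The values of $R$ on $\{|x|\le1,\ |\nabla R|\le\eta\}$ are covered by $CD^C$ intervals of length $CD^C\eta$, where $C$ depends only on $n$.*

*Proof.* Donaldson proves the following for any polynomial $W$ of degree $D$. There are arbitrarily small $\theta>0$ for which $\{|x|\le1,\ W\le1\}$ splits into at most $CD^C$ pieces, such that any two points of a piece are joined in $\{|x|\le1,\ W\le1+\theta\}$ by a path of length at most $CD^C$. Apply this to $W=|\nabla R|^2/\eta^2$ and integrate $\nabla R$ along the paths. ∎

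### 4.2 One piece of the boundary determines the rest

Components of $\{f=h\}$ that are separate in $\mathbb R^d$ turn out to be joined in $\mathbb C^d$.

**Theorem 6.** *Let $k$ satisfy (2), let $d\ge2$, and fix $h$. Almost surely, $f$ extends to an entire function on $\mathbb C^d$ with the following properties.*

*(a) $Z=\{z\in\mathbb C^d:f(z)=h\}$ is a connected complex manifold.*

*(b) If $q\in\mathcal H$ vanishes on a subset of $Z\cap\mathbb R^d$ of positive $(d-1)$-dimensional Hausdorff measure, then $q\equiv0$.*

*The exceptional null event does not depend on $q$ or on the subset.*

Step 1 below adapts Donaldson's transversality method. Step 2 follows the Morse-theoretic proof of the Lefschetz theorem (Bott, 1959), with a condition at infinity like that of Broughton (1988). Gradient flow toward the zeros of a Gaussian entire function was studied in one variable by Nazarov et al. (2007).

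*Proof.* Put
$$V(z)=\int e^{-2\omega\cdot\operatorname{Im}z}s(\omega)\,d\omega\le Ce^{C|z|^2}.$$
Every $q\in\mathcal H$ is entire, with $|q(z)|^2\le\|q\|^2V(z)$. An orthonormal basis $(q_n)$ satisfies $\sum_n|q_n(z)|^2=V(z)$. Write $f=\sum_n\xi_nq_n$ with independent standard normal $\xi_n$. For large $C'$, this series converges almost surely in $L^2(\mathbb C^d,e^{-C'|z|^2}dz)$. By the mean value inequality, $f$ is entire and $|f(z)|\le Ce^{C|z|^2}$.

Let $g(z)=\exp(-\lambda\sum_jz_j^2)$. By (2), for small $\lambda>0$ we have $gP\in\mathcal H$ whenever $P$ is a real polynomial, $\cos z_j$ or $\cosh z_j$. Set $G=(f-h)/g$, so that $Z=\{G=0\}$.

By the Cameron–Martin theorem, $G+uP$ and $G$ have equivalent laws for every real $u$. Fubini's theorem then gives a *transfer principle*: if almost surely a measurable property holds for $G+uP$ for Lebesgue-almost every $u$, then it holds almost surely for $G$.

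**Step 1: almost surely,**
$$|G(z)|+|\nabla G(z)|\ge c\,e^{c|z|}\qquad\text{for all }z\in\mathbb C^d. \tag{4}$$

Sard's theorem for $\operatorname{Re}G$ and the transfer principle with $P=1$ show that $G$ and $\nabla G$ have no common zero. It remains to treat large $|z|$.

The space $\mathbb C^d$ is covered by the $2d$ cones
$$\{|\operatorname{Re}z_j|\ge|z|/\sqrt{2d}\}\quad\text{and}\quad\{|\operatorname{Im}z_j|\ge|z|/\sqrt{2d}\}.$$
Fix a cone. Take $P=\cosh z_j$ in the first case and $P=\cos z_j$ in the second. For large $z$ within distance 3 of the cone, $|P|\ge e^{c|z|}$ and $|\nabla P|\le2|P|$. Put $\varphi=G/P$.

Cover the part of the cone with $n\le|z|\le n+1$ by $O(n^{2d})$ unit balls centered in it. On each concentric ball of radius 3, $\varphi$ is holomorphic and bounded by $e^{Cn^2}$. Fix $m$ and put $\eta=n^{-m}$. For large $n$, Cauchy's estimates show that the Taylor polynomial of degree $n^3$ approximates both $\varphi$ and $\nabla\varphi$ within $\eta$ on the unit ball. Let $R$ be its real part.

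If $|\varphi+u|+|\nabla\varphi|\le\eta$ at some point of the ball, then $|R+u|\le2\eta$ and $|\nabla R|\le2\eta$ there. By Lemma 5, the real $u$ for which this happens in any of the balls form a set of measure $O(n^{C-m})$. Here $C$ depends only on $d$. Choose $m>C+1$. By Borel–Cantelli, for almost every $u$,
$$|\varphi+u|+|\nabla\varphi|\ge|z|^{-m}\qquad\text{for all large $z$ in the cone.}$$
Since $G+uP=P(\varphi+u)$, it follows that
$$|G+uP|+|\nabla(G+uP)|\ge|P|\,|z|^{-m}/3$$
there. Applying the transfer principle to each cone proves (4). In particular, $Z$ is a complex manifold.

**Step 2: $Z$ is connected.** By Sard's theorem, the map $\nabla G/G:\mathbb C^d\setminus Z\to\mathbb C^d$ has arbitrarily small regular values $w$. Within this step, replace $G$ by $Ge^{-w\cdot z}$. The zero set is unchanged. By (4), $|G|+|\nabla G|$ still tends to infinity and is at least some $2\eta>0$.

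At every zero of $\nabla G$, the complex Hessian of $\log G$ is now invertible. These zeros are therefore isolated, and the real Hessian of $\log|G|$ has signature $(d,d)$ at each of them.

Consider the flow
$$\dot z=-\frac{G\,\overline{\nabla G}}{|G|^2+|\nabla G|^2}.$$
The vector field is smooth and bounded. Off $Z$, it is a positive multiple of minus the real gradient of $\log|G|$. Along a trajectory,
$$\frac{d|G|}{d\tau}=-\frac{|G|\,|\nabla G|^2}{|G|^2+|\nabla G|^2}=-|\nabla G|\,|\dot z| . \tag{5}$$
Since $|G|$ does not increase, $|\nabla G|\ge1$ on the part of the trajectory outside some ball. By (5), that part has finite length. Every trajectory is thus bounded.

Let $\Omega$ be the open set of points whose trajectories enter $\{|G|<\eta\}$. In that region $|\nabla G|>\eta$. By (5), $|G|$ then decays at least as fast as $e^{-\tau/2}$, and the remaining length of the trajectory is at most $|G|/\eta$. So the flow converges locally uniformly on $\Omega$ to a continuous map $\pi:\Omega\to Z$ that fixes $Z$.

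Now start outside $\Omega$. The limit set of the trajectory is compact, connected and invariant, and $|G|$ is a positive constant on it. By (5), it consists of zeros of $\nabla G$, so it is a single such zero. Each of these countably many equilibria is hyperbolic, with a stable manifold of real dimension $d$.

Because $d\ge2$, we have $d<2d-1$. Hence $\mathbb C^d\setminus\Omega$ has zero $(2d-1)$-dimensional Hausdorff measure. Any two small balls in $\Omega$ are joined by a family of parallel segments, and almost all of those segments miss this set. Therefore $\Omega$ is connected, and so is $Z=\pi(\Omega)$. This proves (a).

**Step 3: division.** Let $q$ be as in (b). Cover $Z\cap\mathbb R^d$ by countably many patches in which $Z$ is a holomorphic graph over $d-1$ coordinates. In one patch, $q|_Z$ vanishes on a set of real parameters of positive Lebesgue measure, so it vanishes on the whole patch. By (a) and the identity theorem, $q=0$ on $Z$. Since $\nabla f\ne0$ on $Z$, the quotient $U=q/(f-h)$ is entire.

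**Step 4: the quotient is zero.** We first show that
$$|q(z)|/\sqrt{V(z)}\to0\quad\text{as }|z|\to\infty,\qquad\text{for every }q\in\mathcal H. \tag{6}$$
If $\hat q$ is smooth and supported in $\{|\omega|\le r\}$, then $|q(z)|\le C(1+|z|)^{-1}e^{r|\operatorname{Im}z|}$. Also $V(z)\ge ce^{2r|\operatorname{Im}z|}$ by (2). Such $q$ are dense in $\mathcal H$, and $|q|\le\|q\|\sqrt V$, so (6) follows.

Let $\langle\cdot\rangle_n$ denote the average over the sphere $|z|=n$. Either the real or the imaginary part of $f(z)/\sqrt{V(z)}$ has variance at least $1/2$. Hence $\mathbb E\log^+(\sqrt V/|f-h|)\le C$ uniformly in $z$. By Fatou's lemma, almost surely $\langle\log^+(\sqrt V/|f-h|)\rangle_n$ is bounded along a subsequence. This event does not involve $q$.

Along that subsequence, (6) gives
$$\langle\log|U|\rangle_n\le\Big\langle\log\frac{|q|}{\sqrt V}\Big\rangle_n+\Big\langle\log^+\frac{\sqrt V}{|f-h|}\Big\rangle_n\longrightarrow-\infty .$$
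If $U\not\equiv0$, then $\log|U|$ is subharmonic, and its spherical averages are finite and nondecreasing. So $U\equiv0$, and $q\equiv0$. ∎

### 4.3 Convergence without exploration

Theorem 6 implies that a rule which finds any part of the boundary finds all of it.

**Theorem 7.** *Let $k$ be Gaussian-type, let $d\ge2$, and let the rule follow the boundary. Almost surely on $\mathsf{Found}$, we have $\sigma_\infty\equiv0$ on $S$. Almost surely on $\{\sigma_\infty\equiv0\}$, we have $\mu_T\to f$ in $C^1(S)$ and*
$$\mathcal L_T=O\big(T^{-1/2}\log^{1+d/2}T\big). \tag{7}$$

*Proof.* By Definition 2 and Lemma 4(a), $v_t\to0$. On $\mathsf{Found}$, take a segment from Lemma 3(c) and a limit point of its intersections with $\Gamma_t$. By uniform convergence, this point belongs to
$$A=\{x\in S:\mu_\infty(x)=h,\ \sigma_\infty(x)=0\}.$$
So the projection of $A$ covers a $(d-1)$-dimensional ball, and $A$ has positive $(d-1)$-dimensional measure. By Lemma 3(a), $f=h$ on $A$. By Cauchy–Schwarz, every $k_\infty(\cdot,x)$ vanishes on $A$. Theorem 6(b) now gives $k_\infty\equiv0$.

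Next suppose $\sigma_\infty\equiv0$. Then $e_t=f-\mu_t\to0$ in $C^1(S)$. By Sard's theorem and the transfer principle, $h$ is almost surely a regular value of $f$ on each face of $S$, of every dimension. At a vertex this means $f\ne h$.

By compactness, there are $c_0>0$ and $0<\delta\le c_0^2/2$ with the following property. Each $x\in S$ with $|f(x)-h|\le\delta$ is the midpoint of a segment in $S$ of length $2c_0$, parallel to some axis $j$, on which $|\partial_jf|\ge c_0$.

Take $T$ so large that $\|e_t\|_\infty<\delta$ for all $t\ge T/2$ and $\|\nabla e_T\|_\infty\le c_0/2$. By Definition 2 and Lemma 4(a), some $t\in[T/2,T]$ has $v_t\le C\sqrt{\gamma_{T+1}/T}$.

Let $x$ be misclassified at time $T$, and put $\Delta=|f(x)-h|$. Then $\Delta\le|e_T(x)|<\delta$. The function $\mu_t-h$ has opposite signs at the ends of the segment through $x$, so the segment contains a point $x'\in\Gamma_t$. By Lemma 3(b), both $|f(x')-h|$ and $|e_T(x')|$ are at most $b_Tv_t$. Hence $c_0|x-x'|\le\Delta+b_Tv_t$, and
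$$\Delta\le|e_T(x')|+\tfrac{c_0}2|x-x'|\le b_Tv_t+\tfrac12(\Delta+b_Tv_t).$$
Thus $\mathcal L_T\le3b_Tv_t$, and Lemma 4(b) gives (7). ∎

One obstacle remains. The posterior mean might approach $h$ at an extremum without crossing it, and so attract queries forever. The next lemma excludes this.

**Lemma 8.** *For a Gaussian-type kernel and any rule, $\mathbb P(\mathsf{Near}\setminus\mathsf{Found})=0$.*

*Proof.* We first show that for every $\eta>0$ there is a deterministic $C_\eta$ such that every design satisfies
$$\sum_{t\le T}\sigma_T^2(x_t)\le\eta\sum_{t\le T}\sigma_{t-1}^2(x_t)+C_\eta . \tag{8}$$
For a positive semidefinite matrix $M$, put $\operatorname{df}(M)=\operatorname{tr}M(I+M)^{-1}$. This quantity is increasing in the eigenvalues, subadditive, and at most the rank. Let $M$ be the Gram matrix divided by $\sigma^2$. The left side of (8) equals $\sigma^2\operatorname{df}(M)$, and the sum on the right is at least $\sigma^2\log\det(I+M)$.

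Each term of $k$ is $e^{x^\top Ax'}$ times a positive semidefinite kernel of rank at most two. In the positive semidefinite order on kernels,
$$\sum_{n\ge m}\frac{(x^\top Ax')^n}{n!}\preceq\frac{x^\top Ax'}m\,e^{x^\top Ax'}\preceq\frac{\|A\|}m\,(x\cdot x')\,e^{x^\top Ax'} .$$
By the Schur product theorem,
$$M\preceq M_m+\frac Cm\sum_{j=1}^dX_jMX_j .$$
Here $M_m\succeq0$ has rank at most some $r_m$ that does not depend on the design, and $X_j$ is the diagonal matrix of the $j$-th coordinates of the queries.

The eigenvalues of $X_jMX_j$ are at most $\|X_j\|^2\le C$ times those of $M$. Therefore $\operatorname{df}(M)\le r_m+d\,\operatorname{df}(C'M/m)$. For $m>C'$ we also have
$$\log\det(I+M)=\int_0^1\operatorname{df}(uM)\,\frac{du}u\ge\log(m/C')\operatorname{df}(C'M/m).$$
Taking $m$ large proves (8).

By symmetry, it suffices to show that $\mathsf{Near}\cap E$ is null, where $E=\{\mu_\infty\le h\text{ on }S\}$. Fix positive integers $B$ and $t_0$, and let $p=\mathbb P(\mathcal N(0,1)>B+1)$. Let $\zeta$ be the first $t\ge t_0$ at which
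$$|\mu_{t-1}(x_t)-h|>B\sigma_{t-1}(x_t)\quad\text{or}\quad\mathbb P(E\mid\mathcal F_{t-1})<1-p/2 .$$
Note that $\{t<\zeta\}\in\mathcal F_{t-1}$. For $t_0\le t<\zeta$, the events $E$ and $\{f(x_t)\ge h+\sigma_{t-1}(x_t)\}$ both occur with conditional probability at least $p/2$. Consequently,
$$\mathbb E[\sigma_\infty^2(x_t)\mid\mathcal F_{t-1}]=\mathbb E[(f(x_t)-\mu_\infty(x_t))^2\mid\mathcal F_{t-1}]\ge\tfrac p2\,\sigma_{t-1}^2(x_t).$$

Let $W_T$ be the sum of $\sigma_{t-1}^2(x_t)$ over $t_0\le t\le\min(T,\zeta-1)$. Sum the last display and apply (8) at time $\min(T,\zeta-1)$ with $\eta=p/4$. This gives
$$\tfrac p2\,\mathbb EW_T\le\tfrac p4\,(t_0+\mathbb EW_T)+C_\eta ,$$
so $\mathbb EW_\infty<\infty$. By (1), $W_\infty=\infty$ when $\zeta=\infty$. Hence $\zeta<\infty$ almost surely.

By Lévy's zero–one law, almost every outcome in $\mathsf{Near}\cap E$ has $\zeta=\infty$ for some pair $(B,t_0)$. That event is therefore null. ∎

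**Theorem 9.** *Let $k$ be Gaussian-type and $d\ge2$. Each of the following rules is consistent and satisfies (7) almost surely:*

*(a) C2LSE with any bounded floors $\epsilon_t\ge0$, including least-confidence sampling;*

*(b) Straddle with any fixed $\beta>0$, modified to query a point of largest variance whenever $\Gamma_{t-1}$ is empty.*

*Proof.* Both rules follow the boundary. By Theorem 7, it suffices to prove that $\sigma_\infty\equiv0$ almost surely. Suppose $\sigma_\infty(x_0)>0$ for some $x_0$.

In case (a), $a_t(x_t)\ge a_t(x_0)\ge c>0$ for all large $t$, so $\mathsf{Near}$ holds. In case (b), Lemma 4(a) shows that the modification is used only finitely often. Afterwards the largest Straddle score is positive, so $\mathsf{Near}$ holds again.

Outside a null event, Lemma 8 gives $\mathsf{Found}$, and Theorem 7 gives $\sigma_\infty\equiv0$. This is a contradiction. ∎

**Remark 10.** The modification in (b) is needed. Suppose unmodified Straddle were consistent, so that $\mu_t\to f$ in $C^1$. The functions $\sigma_t$ share a deterministic Lipschitz constant $L$. The prior has full support in $C^1(S)$, so with positive probability $f<h$ and all $\partial_jf>\beta L$ on $S$. Straddle then eventually queries only one vertex. By (1), $\sigma_\infty\not\equiv0$, which contradicts Lemma 3(d). By Theorem 7, finding no boundary at all is its only way to fail.

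### 4.4 When exploration is necessary

Define the following exponents, for $0\le a<\rho^*$:

- For Gaussian-type kernels, $\rho^*=\rho(a)=\frac12$.
- For Matérn kernels, $\rho^*=\frac\nu{2\nu+d-1}$ and $\rho(a)=\min\big\{\frac{(1+a)\nu}{2\nu+d},\rho^*\big\}$.

The replacement of $d$ by $d-1$ is familiar from active classification (Castro and Nowak, 2008).

For Matérn kernels, a smooth bump of height one and radius $r\le1$ has squared norm at most $Cr^{-2\nu}$. So (1) gives
$$\sigma_t^{-2}(x)\le C\big(r^{-2\nu}+\#\{i\le t:|x_i-x|<r\}\big). \tag{9}$$

**Lemma 11.** *For every rule, almost surely on $\mathsf{Found}$, the following hold for all large $t$.*

*(a) $v_t\ge ct^{-\rho^*}$.*

*(b) If $\epsilon_t=\epsilon t^{-a}$ with $\epsilon>0$ and $0\le a<\rho^*$, then some $x\in S$ has $|\mu_t(x)-h|\le\epsilon_{t+1}$ and $\sigma_t(x)\ge ct^{-\rho(a)}$.*

*Proof.* For Gaussian-type kernels, both claims follow from (1), since $\Gamma_t\ne\emptyset$.

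For Matérn kernels, consider $N$ points at mutual distances at least $2r$. One of them has at most $t/N$ queries within distance $r$. By (9), $\sigma_t^{-2}\le C(r^{-2\nu}+t/N)$ at that point.

By Lemma 3(c), $\Gamma_t$ contains $N\ge cr^{1-d}$ such points. Taking $r=t^{-1/(2\nu+d-1)}$ proves (a).

The $\mu_t$ are uniformly Lipschitz, so by Lemma 3(c) the set $\{|\mu_t-h|\le\epsilon_{t+1}\}$ has volume at least $ct^{-a}$. It thus contains $N\ge ct^{-a}r^{-d}$ such points. Taking $r=t^{-(1+a)/(2\nu+d)}$ and combining with (a) proves (b). ∎

At a point of $\Gamma_T$ that attains $v_T$, the posterior law of $f-h$ is $\mathcal N(0,v_T^2)$. Hence
$$\mathbb P(\mathcal L_T<\eta v_T)\le\eta\qquad\text{for all }\eta>0. \tag{10}$$
By Lemmas 3(d) and 11(a), no consistent rule has an error exponent better than $\rho^*$ on the event that $f-h$ takes both signs. In particular, (7) is optimal up to logarithms.

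**Theorem 12.** *Let $k$ be Matérn with any $d$, or Gaussian-type with $d=1$. Consider Straddle, with or without the modification, or C2LSE with $0\le\epsilon_t=O(t^{-\rho^*})$. Almost surely on $\mathsf{Found}$,*
$$\mathbb P\big(\liminf_T\mathcal L_T>0\ \big|\ \mathcal F_\infty\big)>0 .$$
*None of these rules is consistent.*

*Proof.* Work on $\mathsf{Found}$. The largest Straddle score is eventually positive. For C2LSE, Lemma 11(a) gives $a_t(x_t)\ge v_{t-1}/\epsilon_t\ge c$ for large $t$. In both cases $\mathsf{Near}$ holds.

We construct $q\in\mathcal H$ with $\sum_tq(x_t)^2<\infty$, and a rational point $x\in S$ with $q(x)\ne0$ and $\mu_\infty(x)\ne h$.

For a Matérn kernel, $\mathsf{Near}$ and Lemma 4(a) give $\mu_\infty(x_t)\to h$. A closed ball in $S$ on which $\mu_\infty\ne h$ is therefore queried only finitely often. Take for $q$ a smooth bump supported in that ball.

For a Gaussian-type kernel with $d=1$, Lemma 4(b) gives
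$$\mathbb E\sum_t(f(x_t)-\mu_{t-1}(x_t))^4=3\,\mathbb E\sum_t\sigma_{t-1}^4(x_t)<\infty .$$
On $\mathsf{Near}$, it follows that $\sum_t(f(x_t)-h)^4<\infty$ almost surely. The analytic function $f-h$ has finitely many zeros in $S$. Let $P$ be the monic polynomial with the same zeros and multiplicities, so that $|P|\le C|f-h|$ on $S$. Take $q=P^2g$, with $g$ as in the proof of Theorem 6.

In both cases, (1) gives $\sigma_\infty(x)>0$. With positive conditional probability, $f(x)-h$ and $\mu_\infty(x)-h$ then have opposite signs. On that event, $x$ is misclassified at all large times.

Finally, if the rule were consistent, Lemma 3(d) would give $\mu_\infty=f$ and so $\mathbb P(\mathsf{Found})>0$. This contradicts the first claim. ∎

Every slower polynomial decay of the floor succeeds, and its error exponent can be computed exactly.

**Theorem 13.** *Let $k$ be Matérn or Gaussian-type. Run C2LSE with $\epsilon_t=\epsilon t^{-a}$, where $\epsilon>0$ and $0\le a<\rho^*$. Then $\mathcal L_T\le T^{-\rho(a)+o(1)}$ almost surely. On the event that $f-h$ takes both signs,*
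$$\frac{\log\mathcal L_T}{\log T}\to-\rho(a)\quad\text{in probability.}$$

*Proof.* We write $\lesssim$ for inequality up to a factor $T^{o(1)}$. Note that $\rho(a)>a$. For Matérn kernels this holds because $a<\rho^*<\nu/(\nu+d)$.

*Upper bound.* Let $x$ be misclassified at time $T$. Lemma 3(b) gives $|f(x)-h|\le b_T\sigma_T(x)$, and hence $|\mu_{t-1}(x)-h|\le2b_T\sigma_{t-1}(x)$ for $t\le T$. So for $T/2<t\le T$,
$$a_t(x_t)\ge a_t(x)\ge\theta:=\tfrac12\min\{\sigma_T(x)/\epsilon_T,\ 1/b_T\}.$$
Put $u_0=\theta\epsilon_T$. By (1), $u_0\ge T^{-1}$ for large $T$. Each of these queries satisfies
$$\sigma_{t-1}(x_t)\ge u_0,\qquad|f(x_t)-h|\le(b_T+1/\theta)\,\sigma_{t-1}(x_t)\le2\sigma_{t-1}(x_t)/\theta . \tag{11}$$

We claim that $u_0\lesssim T^{-\rho(a)}$, uniformly in $x$. For a Gaussian-type kernel, this follows from $Tu_0^2\le C\gamma_T$.

For a Matérn kernel, divide $S$ into $2^{id}$ congruent cells of diameter $O(r)$, where $r=2^{-i}$. The expected number of cell centers with $|f-h|\le2^{-j}$ is at most $2^{id-j}$. By Markov's inequality and Borel–Cantelli, almost surely this number is at most $Ci^32^{id-j}$ for all $i\ge1$ and $0\le j\le i$. Since $f$ is Lipschitz, every band $\{|f-h|\le w\}$ meets at most $Ci^3r^{-d}(w+r)$ cells.

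Take $r\asymp u^{1/\nu}$. By (11) and Lemma 4(c), the number of $t\in(T/2,T]$ with $\sigma_{t-1}(x_t)\in[u,2u)$ is
$$\lesssim u^{-2-d/\nu}\big(u/\theta+u^{1/\nu}\big).$$
Summing over $u=2^ju_0\le1$ gives
$$T\lesssim u_0^{-2-d/\nu}\big(\epsilon_T+u_0^{1/\nu}\big),$$
which proves the claim.

Since $\rho(a)>a$, the claim rules out $u_0=\epsilon_T/(2b_T)$ for large $T$. So $\sigma_T(x)=2u_0$, and $|f(x)-h|\le2b_Tu_0\lesssim T^{-\rho(a)}$.

*Lower bound.* The rule is consistent by the upper bound. By Lemma 3(d), $\mathsf{Found}$ is almost surely the event that $f-h$ takes both signs. By (10), it suffices to show that $v_T\gtrsim T^{-\rho(a)}$ almost surely on $\mathsf{Found}$. For Gaussian-type kernels this is Lemma 11(a).

For Matérn kernels, compare the score of $x_{t+1}$ with that of the point in Lemma 11(b). This gives $\sigma_t(x_{t+1})\ge ct^{-\rho(a)}$ for large $t$. After decreasing $c$, all of the first $T$ queries satisfy $\sigma_{t-1}(x_t)\ge u:=cT^{-\rho(a)}$. By Lemma 4(c), every ball of radius $u^{1/\nu}$ contains $\lesssim u^{-2}$ of them. Then (9) gives $\sigma_T\gtrsim u$ throughout $S$, and in particular on $\Gamma_T$. ∎

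**Remark 14.** For Matérn kernels, a constant floor has exponent exactly $\nu/(2\nu+d)$. This is the exponent of the bound $\sqrt{\gamma_T/T}$, and it is suboptimal. C2LSE attains the optimal exponent precisely when
$$\frac1{2\nu+d-1}\le a<\frac\nu{2\nu+d-1},$$
and it becomes inconsistent at the right endpoint. For $\nu=5/2$ and $d=2$, any $a\in[1/6,5/12)$ improves the exponent from $5/14$ to $5/12$.

## 5. Conclusion

Whether boundary-seeking rules get stuck depends on the kernel and the dimension. For Gaussian-type kernels with $d\ge2$, refining one piece of the boundary eventually reveals the whole function, so least-confidence sampling needs no floor. In dimension one and for Matérn kernels, a floor is necessary, and Theorems 12 and 13 give its critical rate of decay.

The results assume a correctly specified prior with fixed hyperparameters, and they are asymptotic. The constant in (7) is random, and we do not bound the time needed to discover the last component. Analytic continuation is ill-conditioned, so this time may be long, and a positive floor may still help at small budgets. Finding the distribution of this time remains open.
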